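# Preserving the Likelihood of Gaussian Mixture Models via Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a data set is needed to tell a good Gaussian mixture from the best one? Known coresets approximate the log-likelihood of $n$ points up to $\varepsilon$ times its data-dependent part, an error that is typically of order $\varepsilon n$. We show that the error can also be kept below $\varepsilon(1+\mathcal E)$, where $\mathcal E$ is the log-likelihood by which the queried model falls short of the best mixture with *one more component*. The guarantee covers arbitrary data and all semi-spherical mixtures. In fixed dimension it needs only polylogarithmically many points, which can be found in near-linear time. For data drawn from such a mixture, this gives a multiplicative approximation of the likelihood itself near its maximum. The additional component is essential: without it, some data sets admit no compression at all. With twice as many components in the comparison, the worst-case size for constant $\varepsilon$ lies between $\log^{d}n$ and $\log^{d+8}n$.

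## 1. Introduction

We study how accurately a small weighted subset can reproduce the likelihood of a Gaussian mixture model (GMM). Lucic, Faulkner, Krause and Feldman (2018) considered mixtures of $k$ Gaussians in $\mathbb R^d$ with covariance eigenvalues in $[\lambda,1/\lambda]$. They showed that $O(d^4k^6\lambda^{-4}\varepsilon^{-2})$ points preserve the data-dependent part of the log-likelihood within a factor $1\pm\varepsilon$. That part usually grows linearly with $n$, even at the optimum. Likelihood-ratio tests and confidence regions depend on differences of order one. Resolving them with this theorem requires $\varepsilon\approx1/n$, and the size bound then exceeds $n$.

We strengthen the theorem under the same hypotheses. Let $\mathcal L$ denote the negative log-likelihood and $\mathrm{OPT}_j$ its optimal value over mixtures with $j$ components. For every data set $\mathcal X$ we construct a weighted subset $\mathcal C$ that has the earlier guarantee and also satisfies
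$$|\mathcal L(\mathcal C\mid\theta)-\mathcal L(\mathcal X\mid\theta)|\le\varepsilon\big(1+\mathcal L(\mathcal X\mid\theta)-\mathrm{OPT}_{k+1}\big)$$
for every $k$-component model $\theta$ in the class. For fixed $k,d,\lambda$ its size is $\varepsilon^{-2}\log^{O(d)}n$. We prove that both the index $k+1$ and the exponent $O(d)$ are necessary. For high dimensions we give a version of size $\tilde O(d^2k^2\lambda^{-2}\varepsilon^{-2})$, independent of $n$. It compares near-optimal models with relative error $O(\varepsilon^2)$ whenever additional components bring little benefit.

## 2. Background and Problem Statement

We recall the estimation problem and the known guarantee, and then define the stronger one. The letter $c$ denotes absolute constants that may change between occurrences.

### 2.1 Maximum Likelihood Estimation for Gaussian Mixtures

Fix $\lambda\in(0,1)$. Let $\mathfrak C^j$ be the set of mixtures
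$$P(x\mid\theta)=\sum_{i=1}^jw_i\,\mathcal N(x;\mu_i,\Sigma_i),\qquad \operatorname{spec}(\Sigma_i)\subseteq[\lambda,1/\lambda].$$
Means are unrestricted and weights may vanish. For a set $\mathcal X\subset\mathbb R^d$ of $n$ points, put
$$\mathcal L(\mathcal X\mid\theta)=-\sum_{x\in\mathcal X}\ln P(x\mid\theta),\qquad \mathrm{OPT}_j=\inf_{\theta\in\mathfrak C^j}\mathcal L(\mathcal X\mid\theta).$$
A *weighted subset* $\mathcal C$ is a vector $\gamma\in\mathbb R_{\ge0}^{\mathcal X}$ with $\sum_x\gamma_x=n$. Its size is the number of nonzero entries, and $\mathcal L(\mathcal C\mid\theta)=-\sum_x\gamma_x\ln P(x\mid\theta)$.

### 2.2 Approximating the Log-likelihood

Following Lucic et al. (2018), write $-\ln P(x\mid\theta)=f_\theta(x)-\ln Z(\theta)$, where $Z(\theta)=\sum_iw_i|2\pi\Sigma_i|^{-1/2}$ and
$$f_\theta(x)=-\ln\sum_i\tilde w_ie^{-q_i(x)},\qquad \tilde w_i=\frac{w_i|2\pi\Sigma_i|^{-1/2}}{Z(\theta)},\qquad q_i(x)=\tfrac12\|\Sigma_i^{-1/2}(x-\mu_i)\|^2.$$
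The $\tilde w_i$ sum to one, and $\tilde w_i\ge\lambda^dw_i$. Let $\operatorname{cost}(\mathcal X,\theta)=\sum_xf_\theta(x)$, and define $\operatorname{cost}(\gamma,\theta)$ with weights. The error of a weighted subset is
$$\operatorname{err}_\gamma(\theta)=\mathcal L(\mathcal C\mid\theta)-\mathcal L(\mathcal X\mid\theta)=\sum_x(\gamma_x-1)f_\theta(x).$$
If $\mathrm d(x,\mu)$ is the distance from $x$ to the nearest mean, then
$$\tfrac\lambda2\,\mathrm d(x,\mu)^2\le f_\theta(x)\le2f_\theta(y)+\tfrac1\lambda\|x-y\|^2\qquad\text{for all }x,y.\tag{1}$$
The first inequality is immediate, and the second is their Lemma 6.

A weighted subset is a *$(k,\varepsilon)$-coreset* if $|\operatorname{err}_\gamma(\theta)|\le\varepsilon\operatorname{cost}(\mathcal X,\theta)$ for all $\theta\in\mathfrak C^k$. Their Theorem 2 attains this relative accuracy for the cost, with probability $1-\delta$, from $c(d^4k^6+k^2\log\frac1\delta)/(\lambda^4\varepsilon^2)$ samples.

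### 2.3 Coresets for Likelihood Ratios

Define the *excess* $\mathcal E_j(\theta)=\mathcal L(\mathcal X\mid\theta)-\mathrm{OPT}_j$.

**Definition 1** *A weighted subset is an $\varepsilon$-ratio coreset with baseline $j\ge k$ if*
$$|\operatorname{err}_\gamma(\theta)|\le\varepsilon\big(1+\mathcal E_j(\theta)\big)\qquad\text{for all }\theta\in\mathfrak C^k.$$

A smaller baseline gives a stronger guarantee. Baseline $k$ preserves the likelihood within a factor $e^{\pm O(\varepsilon)}$ at every model whose likelihood is within a constant factor of the maximum. Lucic et al. name multiplicative approximation of the likelihood as the ideal goal, and set it aside because of a scaling argument. Definition 1 accommodates scaling: when the data are magnified, the excess grows too.

## 3. Efficient Coreset Construction

We first explain why independent sampling is too noisy for this purpose, and then state the construction and its guarantees.

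### 3.1 Naive Approach via Importance Sampling

Take data on the line with mean $0$, variance $1$ and $\sum_x|x|\ge n/2$. The Gaussians $\mathcal N(\pm n^{-1/2},1)$ have the same log-likelihood, within $1/2$ of that of the best single Gaussian. On a weighted sample their log-likelihoods differ by $2n^{-1/2}\sum_x\gamma_xx$.

For $m$ independent draws from any distribution $q$, with the usual inverse-probability weights, the last sum has variance
$$\frac1m\sum_x\frac{x^2}{q(x)}\ge\frac{n^2}{4m}.$$
The difference therefore has standard deviation at least $\sqrt{n/m}$, which is unbounded when $m=o(n)$.

### 3.2 Better Approximation via Balanced Sampling

We average random weighted subsets that reproduce certain sums exactly. Say that $\gamma$ *matches* a linear space $V$ of functions on $\mathcal X$ if $\sum_x(\gamma_x-1)v(x)=0$ for all $v\in V$.

**Algorithm 1** (THIN). The input is a space $V$ that contains the constants and has dimension at most $D$.

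1. Set $\gamma\equiv1$.
2. While $\gamma$ has more than $D$ nonzero entries:
   - By a fixed rule, choose $D+1$ of them and a nonzero vector $z\perp V$ supported there.
   - Let $t_+,t_->0$ be the largest numbers with $\gamma+t_+z\ge0$ and $\gamma-t_-z\ge0$.
   - Move to $\gamma+t_+z$ with probability $t_-/(t_++t_-)$, and otherwise to $\gamma-t_-z$.

Each step has mean zero and removes a point. The output thus has finitely many possible values, has size at most $D$, matches $V$, and satisfies $\mathbb E\gamma_x=1$. This is a version of the flight phase of Deville and Tillé (2004).

We use two spaces. For the first, let $\mathcal B$ be the best of $\lceil\log_2(4/\delta)\rceil$ runs of `k-means++`. Let $V_0$ be spanned by $\mathrm d(\cdot,\mathcal B)^2$ and the indicators of the $k$ clusters. The second space uses a partition obtained by successive sampling (Mettu and Plaxton, 2004; compare Algorithm 3 of Lucic et al., 2018).

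**Algorithm 2** (BLOCKS). Set $U_1=\mathcal X$ and $J=1+\lfloor\log_2n\rfloor$. For $j=1,\dots,J$:

1. Draw $\lceil4k\ln(4kJ/\delta)\rceil$ independent uniform points of $U_j$.
2. Obtain $U_{j+1}$ by removing the $\lceil|U_j|/2\rceil$ points closest to this sample. Let $r_j$ be the largest of their distances to it.
3. Group the removed points into *blocks* according to their nearest sample point.

Put
$$T=8d\ln(2nk/\lambda),\qquad R=\sqrt{8T/\lambda},\qquad \Delta=\tfrac1{10}\sqrt{\lambda/T},\qquad \ell=\lceil\log_2(2n)\rceil.$$
A block from round $j$ is *wide* if $r_j>R$, and *narrow* otherwise. Using a maximal $\Delta/2$-separated subset, divide each narrow block into at most $(1+4R/\Delta)^d$ *cells* of diameter at most $\Delta$. Let $V_1$ be spanned by $V_0$, the indicators of the wide blocks, and the functions that are polynomials of degree at most $\ell$ on one cell and zero elsewhere.

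**Algorithm 3** (CORESET). Given $V\in\{V_0,V_1\}$ and $M$, return $\mathcal X$ if $M\dim V\ge n$. Otherwise return the average of $M$ independent outputs of THIN.

The following theorem is our main result.

**Theorem 2** *Let $\mathcal X\subset\mathbb R^d$ be any set of $n$ points, $k\ge1$, $\lambda,\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. For a suitable $M$, each of the following holds with probability at least $1-\delta$.*

*(a) With $V=V_0$, Algorithm 3 returns a $(k,\varepsilon)$-coreset of size at most*
$$c\,\frac{k\ln(2k)}{\lambda^2\varepsilon^2}\Big(kd^2\ln\frac{2kd}{\lambda\varepsilon}+\ln\frac1\delta\Big).$$
*Moreover, all $\theta,\theta'\in\mathfrak C^k$ satisfy*
$$|\operatorname{err}_\gamma(\theta)-\operatorname{err}_\gamma(\theta')|\le\varepsilon\sqrt{W\mathcal E}+\varepsilon^2W,\tag{2}$$
*where $W=n+\operatorname{cost}(\mathcal X,\theta)+\operatorname{cost}(\mathcal X,\theta')$ and $\mathcal E=\mathcal E_{2k}(\theta)+\mathcal E_{2k}(\theta')$.*

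*(b) With $V=V_1$, it returns a $(k,\varepsilon)$-coreset that satisfies (2) and is an $\varepsilon$-ratio coreset with baseline $k+1$. With $L=\ln\frac{2nkd}{\lambda\delta}$, its size is at most*
$$\frac{k^4L^7}{\lambda^4\varepsilon^2}\Big(\frac{c\,d\,L^2}{\lambda}\Big)^d.$$

THIN takes at most $n$ steps of $O(D^3)$ operations each. The total running time is therefore $n$ times a polynomial in the stated size bound.

The proof of (b) separates points by how well the queried model fits them. Near a point with $f_\theta<T$, the function $f_\theta$ is very close to a polynomial, and THIN reproduces polynomials exactly. The remaining points have total cost nearly bounded by $\mathcal E_{k+1}(\theta)$, because otherwise one new component would improve the fit by more than the excess. The blocks allow this separation to be made for every model at once. The details are in Appendix A.

For fixed $k,d,\lambda,\delta$, part (b) gives size $O(\varepsilon^{-2}\log^{2d+7}n)$. With baseline $2k$ the exponent can be essentially halved. The argument uses a near-optimal model, so we state it as an existence result.

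**Theorem 3** *Fix $k,d,\lambda$. For $\varepsilon\in(0,1/2)$, every set of $n\ge2$ points has a $(k,\varepsilon)$-coreset of size $O(\varepsilon^{-2}\log^{d+8}n)$ that is an $\varepsilon$-ratio coreset with baseline $2k$.*

## 4. Fitting a GMM on the Coreset

The weights are nonnegative, so weighted EM applies unchanged. Suppose that $\hat\theta\in\mathfrak C^k$ minimizes $\mathcal L$ on an $\varepsilon$-ratio coreset with baseline $j$. Put $\Gamma=\mathrm{OPT}_k-\mathrm{OPT}_j$. Comparing $\hat\theta$ with models that approach $\mathrm{OPT}_k$ gives $\mathcal E_k(\hat\theta)\le\varepsilon(1+\Gamma+\mathcal E_k(\hat\theta))+\varepsilon(1+\Gamma)$. Hence
$$\mathcal L(\mathcal X\mid\hat\theta)\le\mathrm{OPT}_k+4\varepsilon(1+\Gamma).$$
The loss from compression is thus a small fraction of the loss from using only $k$ components, plus $4\varepsilon$. When $k$ components suffice, $\Gamma$ is logarithmic in $n$ and can be absorbed.

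**Corollary 4** *Fix $k,d,\lambda,\delta$, and let $\mathcal X$ consist of $n$ independent draws from any mixture in $\mathfrak C^k$. With probability at least $1-\delta$, there is an $\varepsilon$-ratio coreset with baseline $k$ of size $O(\varepsilon^{-2}\log^{d+10}n)$, and Algorithm 3 finds one of size $O(\varepsilon^{-2}\log^{2d+9}n)$. A maximum likelihood estimate on either attains at least $e^{-4\varepsilon}$ times the maximal likelihood of $\mathcal X$.*

No separation, identifiability or lower bound on the mixture weights is assumed.

## 5. Limits of Compression

The next theorem, proved in Appendix B, shows that both the additional component and the dependence on $n$ and $d$ are needed.

**Theorem 5** *Let $k=2$.*

*(a) For every $\lambda\in(0,1)$ and $n\ge3$, some set of $n$ points on the line has no $1$-ratio coreset with baseline $k$ of size less than $n$.*

*(b) Let $\lambda=1/2$, let $n$ exceed an absolute constant, and let $1\le d\le(\ln n)/50$. With probability at least $1/2$, every $1$-ratio coreset with baseline $2k$ for $n$ independent draws from $\mathcal N(0,I_d)$ has size at least $\lfloor\ln n/(50d)\rfloor^d$.*

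Part (b) applies to smaller baselines as well. The exponents $d+8$ and $d+10$ above are therefore optimal up to an additive constant. It also rules out ratio coresets of size polynomial in both $d$ and $\log n$.

## 6. Related Work

We build on Lucic et al. (2018), from whom we take the setting, inequality (1), and the reduction to $k$-means.

### 6.1 Learning Mixtures of Gaussians

Improving a mixture by inserting a component is classical (Lindsay, 1983; Li and Barron, 1999). We use it to bound the error of a coreset. Comparing two densities with their average is a standard tool in likelihood theory (van de Geer, 2000), and Lemma 14 is a standard bracketing argument (Wong and Shen, 1995).

The closest use of moment matching on the data is by Zhang (2026), who compresses a sample by Gaussian quadrature to compute nonparametric maximum likelihood estimates in exponential family mixtures. Ma, Wu and Yang (2024) approximate mixing distributions by local moment matching. Their lower bounds use the rank of Toeplitz matrices, an idea we adapt for Theorem 5(b).

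### 6.2 Approximation via Coresets

As Lucic et al. note, the framework of Braverman, Feldman and Lang (2016) improves their bound; it gives $\tilde O(d^4k^5\lambda^{-2}\varepsilon^{-2})$. Feldman, Kfir and Wu (2019) treat Gaussians of any shape for data on a grid, and Bansal et al. (2024) give a nearly optimal analysis of sensitivity sampling for $k$-means. In all these results the error is proportional to the whole cost.

For clustering, the benefit of additional centers has been used to bound the error of replacing clusters by their centers (Feldman, Schmidt and Sohler, 2013; Lu et al., 2019). Bayesian coresets can be very small under statistical regularity assumptions (Naik, Rousseau and Campbell, 2022), and Campbell (2024) proves that importance sampling fails in that setting. Theorems 2 and 3 make no assumption on the data. We are not aware of an earlier guarantee of this kind for mixtures with free means and covariances.

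## 7. Conclusion

For arbitrary data, the error of a GMM coreset can be made proportional to the excess over the best mixture with one more component. In fixed dimension this costs polylogarithmically many points, and for well-specified data it preserves the likelihood multiplicatively near its maximum.

The results are theoretical, and we have not optimized the polynomial factors. The bound in Theorem 2(a) also has a factor $\log(1/\varepsilon)$ that the bound of Lucic et al. does not. Two questions remain: whether size $\log^{d+O(1)}n$ is possible (i) with baseline $k+1$, and (ii) in near-linear time.

## Appendix A. Bounding the Coreset Size

We first bound the error of a single output of THIN, and then prove uniform concentration of the average.

### A.1 Range and Variance

The expected cost of `k-means++` is at most $8(\ln k+2)$ times the optimum (Arthur and Vassilvitskii, 2007). By Markov's inequality, with probability at least $1-\delta/4$, the cost $\phi=\sum_x\mathrm d(x,\mathcal B)^2$ is within a factor $\alpha=16(\ln k+2)$ of the optimum. We condition on this event and put $\Lambda=4+6\alpha/\lambda^2$.

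**Lemma 6** *If $\gamma\ge0$ matches $V_0$, then $\operatorname{cost}(\gamma,\theta)\le\Lambda\operatorname{cost}(\mathcal X,\theta)$ for all $\theta\in\mathfrak C^k$.*

**Proof** Let $\mathcal X_b$ be the cluster of $b\in\mathcal B$. Two applications of the upper bound in (1) give
$$\operatorname{cost}(\gamma,\theta)\le2\sum_b|\mathcal X_b|f_\theta(b)+\phi/\lambda\le4\operatorname{cost}(\mathcal X,\theta)+3\phi/\lambda.$$
The lower bound in (1) gives $\phi\le(2\alpha/\lambda)\operatorname{cost}(\mathcal X,\theta)$. ∎

**Lemma 7** *Let $\theta,\theta'\in\mathfrak C^k$, $g(x)=\ln\frac{P(x\mid\theta)}{P(x\mid\theta')}$ and $\mathcal E=\mathcal E_{2k}(\theta)+\mathcal E_{2k}(\theta')$. Then*
$$\sum_x\frac{g(x)^2}{2+|g(x)|}\le2\mathcal E,\qquad\sum_x|g(x)|\le\mathcal E+2n.$$

**Proof** The average $\bar\theta$ of the two densities lies in $\mathfrak C^{2k}$. Hence
$$\sum_x2\ln\cosh\frac{g(x)}2=\mathcal L(\mathcal X\mid\theta)+\mathcal L(\mathcal X\mid\theta')-2\mathcal L(\mathcal X\mid\bar\theta)\le\mathcal E.$$
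For $t\ge0$, integrating $\tanh(t/2)\ge t/(2+t)$ gives $2\ln\cosh(t/2)\ge t^2/(2(2+t))$. Also $2\ln\cosh(t/2)\ge t-2$. ∎

### A.2 Badly Fitted and Well-Fitted Points

Let $\operatorname{tail}(\theta)$ be the sum of $f_\theta(x)$ over the points with $f_\theta(x)\ge T$. Let $\operatorname{tail}_Q(\theta)$ be the part contributed by $Q\subseteq\mathcal X$.

**Lemma 8** *For all $\theta\in\mathfrak C^k$,*
$$\operatorname{tail}(\theta)\le16kd^2(1+\ln n)\big(1+\mathcal E_{k+1}(\theta)\big).$$

**Proof** For each $x$, let $i$ maximize $w_i\mathcal N(x;\mu_i,\Sigma_i)$. Put
$$a_i=\ln(1/w_i),\qquad z=\Sigma_i^{-1/2}(x-\mu_i),\qquad y(x)=a_i+\|z\|_\infty^2/2.$$
Since $\tilde w_i\ge\lambda^dw_i$, we have $f_\theta(x)\le d\,y(x)+d\ln(1/\lambda)$. Every point with $f_\theta(x)\ge T$ therefore satisfies
$$y(x)\ge f_\theta(x)/(2d)\ge4\ln(2nk).\tag{3}$$

Fix $t\ge4\ln(2nk)$. Divide the points with $y(x)\ge t$ into $2kd$ groups, according to $i$, a coordinate attaining $\|z\|_\infty$, and its sign. Consider a group of $N\ge1$ points. If $a_i\ge t/2$, set $\xi=0$. Otherwise $\|z\|_\infty\ge\sqrt t$ throughout the group, and we let $\xi$ be $\sqrt t$ times its signed coordinate vector. In both cases every point of the group satisfies
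$$a_i+\langle z,\xi\rangle-\|\xi\|^2/2\ge t/2.$$

Form $\theta^+\in\mathfrak C^{k+1}$ by giving weight $1-1/(2n)$ to $\theta$ and weight $1/(2n)$ to $\mathcal N(\mu_i+\Sigma_i^{1/2}\xi,\Sigma_i)$. On the group, $P(x\mid\theta)\le kw_i\mathcal N(x;\mu_i,\Sigma_i)$, so
$$\ln\frac{P(x\mid\theta^+)}{P(x\mid\theta)}\ge\frac t2-\ln(2nk)\ge\frac t4.$$
At all other points this logarithm is at least $\ln(1-\frac1{2n})\ge-\frac1n$. Thus $\mathcal E_{k+1}(\theta)\ge Nt/4-1$.

It follows that at most $8kd(1+\mathcal E_{k+1}(\theta))/t$ points have $y(x)\ge t$. Among the points with $f_\theta(x)\ge T$, the $j$-th largest value of $y$ is consequently at most $8kd(1+\mathcal E_{k+1}(\theta))/j$. Sum over $j\le n$ and use (3). ∎

**Lemma 9** *With probability at least $1-\delta/4$, all $\theta\in\mathfrak C^k$ satisfy*
$$\sum_{Q\text{ wide}}|Q|\max_Qf_\theta\le(2+160J/\lambda^2)\operatorname{tail}(\theta).$$

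**Proof** Condition on $U_j$. Let $\rho$ be the least radius for which $k$ closed balls cover at least three quarters of $U_j$, and fix such balls. Those containing fewer than $|U_j|/(4k)$ points cover less than a quarter of $U_j$. Each other ball is missed by the sample with probability at most $\delta/(4kJ)$. If none is missed, then $r_j\le2\rho$. With probability at least $1-\delta/4$ this holds in every round.

By minimality of $\rho$, for every $\theta$ at least $|U_j|/4$ points have $\mathrm d(x,\mu)\ge r_j/2$. If $r_j>R$, then (1) gives $f_\theta\ge\lambda r_j^2/8>T$ at these points. Hence $|U_j|r_j^2\le32\operatorname{tail}(\theta)/\lambda$.

A block $Q$ from such a round has diameter at most $2r_j$. Using (1) and $2T\le r_j^2/\lambda$,
$$|Q|\max_Qf_\theta\le2|Q|\min_Qf_\theta+4|Q|r_j^2/\lambda\le2\operatorname{tail}_Q(\theta)+5|Q|r_j^2/\lambda.$$
Summing over blocks and rounds proves the claim. ∎

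**Lemma 10** *If $f_\theta(y)<T$, then on the ball of radius $\Delta$ around $y$ the function $f_\theta$ is within $2^{-\ell}$ of a polynomial of degree at most $\ell$.*

**Proof** Let $\pi_i=\tilde w_ie^{f_\theta(y)-q_i(y)}$. Then $\sum_i\pi_i=1$ and $\sum_i\pi_ie^{q_i(y)}\le e^T$. For real $v$ with $\|v\|\le\Delta$ and complex $z$ with $|z|\le2$, the AM–GM inequality gives
$$|q_i(y+zv)-q_i(y)|\le2\Delta\sqrt{2q_i(y)/\lambda}+2\Delta^2/\lambda\le\frac{q_i(y)}{5T}+\frac15.$$
By Jensen's inequality, $F(z)=\sum_i\pi_ie^{q_i(y)-q_i(y+zv)}$ satisfies $|F(z)-1|\le e^{2/5}-1<1/2$.

So $-\ln F$ is holomorphic and bounded by $1$ on $|z|\le2$, and its $j$-th Taylor coefficient has modulus at most $2^{-j}$. For real $z$ it equals $f_\theta(y+zv)-f_\theta(y)$, so that coefficient is a homogeneous polynomial of degree $j$ in $v$. Set $z=1$ and truncate the series after degree $\ell$. ∎

### A.3 Covering Numbers of Gaussian Mixtures

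We use Warren's bound in the form that permits zero signs (Pollack and Roy, 1993): $s$ real polynomials of degree at most $b$ in $p$ variables realize at most $(cbs)^p$ sign patterns.

**Lemma 11** *Fix $x_1,\dots,x_N\in\mathbb R^d$, numbers $s_1,\dots,s_N>0$, and $\tau$ with $1/\tau\in\{2,3,\dots\}$. The pairs $(\theta,W)\in\mathfrak C^k\times(0,\infty)$ can be divided into at most $(2kN/\tau)^{ckd^2}$ classes, such that each quantity $\min\{1,f_\theta(x_l)/(Ws_l)\}$ varies by at most $3\tau$ within a class.*

**Proof** By duplicating components we may assume all weights are positive. Treat $W$, the coefficients of the $q_i$, the $\tilde w_i$ and the $\ln\tilde w_i$ as $O(kd^2)$ separate variables.

Fix $l$ and $r\in\{\tau,2\tau,\dots,1\}$. Write $t=rWs_l$, $f=f_\theta(x_l)$ and $q_i=q_i(x_l)$. We give a test, determined by signs of polynomials, that accepts if $f\le(1-\tau)t$ and rejects if $f\ge(1+\tau)t$. It first reads the sign of $t-1$.

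*Case $t>1$.* The numbers $\sigma_i=t+\ln\tilde w_i-q_i$ are linear in the variables, and $\sum_ie^{\sigma_i}=e^{t-f}$. Comparing $\sigma_i$ with $\ln(j\tau/k)$ for $1\le j\le k/\tau$ determines $\min\{1,e^{\sigma_i}\}$ rounded down to a multiple of $\tau/k$. Accept if the rounded values sum to at least $1$. This rejects when $f>t$. It accepts when $f\le(1-\tau)t$, because then $e^{t-f}\ge1+\tau$.

*Case $t\le1$.* Let $\psi(q)=1-e^{-q}$, so that $\psi(f)=\sum_i\tilde w_i\psi(q_i)$. Put $\nu=400/\tau^2$ and $\psi_\nu(q)=1-(1+q/\nu)^{-\nu}$. Then $\psi_\nu(q)=\mathbb E\psi(qG)$ for a Gamma variable $G$ with mean $1$ and variance $1/\nu$. Concavity gives $|\psi(qG)-\psi(q)|\le|G-1|\psi(q)$, so $\psi_\nu$ is within a factor $1\pm\tau/20$ of $\psi$ on $[0,\infty)$.

Since $\psi'\ge1/8$ on $[0,2]$, we also have $|\psi((1\pm\tau)t)-\psi(t)|\ge\tau\psi(t)/8$. The test $\sum_i\tilde w_i\psi_\nu(q_i)\le\psi_\nu(t)$ therefore behaves as required. After clearing positive denominators, it is a polynomial inequality of degree $O(k/\tau^2)$.

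All tests together use $O(Nk^2/\tau^2)$ polynomials, and we take their sign patterns as classes. Two values in $[0,1]$ that differ by more than $3\tau$ have a threshold $r$ between them at distance at least $\tau$ from both. The corresponding test separates them. ∎

Now fix $V$. Let $\Omega$ be the finite set of possible outputs of THIN, and let $\bar\gamma$ be the average of $M\ge16$ independent outputs.

**Lemma 12** *Fix $K\ge1$ and put $u=kd^2\ln(2kMDK)+\ln(2/\delta)$. With probability at least $1-\delta/2$,*
$$|Y(\bar\gamma)|\le c\sqrt{u\,\mathbb EY^2/M}+c\,uB/M$$
*holds simultaneously for all $Y$ and $B>0$ of the following kind. The function $Y(\gamma)$ is $\operatorname{err}_\gamma(\theta)$ or $\operatorname{err}_\gamma(\theta)-\operatorname{err}_\gamma(\theta')$, with $\theta,\theta'\in\mathfrak C^k$. For every $\gamma\in\Omega$, we have $|Y(\gamma)|\le B$, and the models involved have cost at most $KB$ on $\gamma$.*

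**Proof** We use Theorem 6 of Maurer and Pontil (2009). Suppose that a class of $[0,1]$-valued functions has, on every $2M$ arguments, a sup-norm $1/M$-net of at most $\mathsf N$ of its members. Then, with probability at least $1-\delta'$ over $M\ge16$ independent samples, every member $F$ satisfies
$$\mathbb EF-\hat{\mathbb E}F\le\sqrt{\frac{18\hat V(F)\ln(10\mathsf N/\delta')}M}+\frac{15\ln(10\mathsf N/\delta')}{M-1}.$$
Here $\hat{\mathbb E}$ is the sample mean and $\hat V$ is the unbiased sample variance.

Any $2M$ elements of $\Omega$ contain at most $2MD$ weighted points. Apply Lemma 11 to these, with $s_l$ the reciprocal weight, $W=KB$, and $1/\tau=\lceil cMDK\rceil$. Also round the constants $\operatorname{cost}(\mathcal X,\theta)/B$, which lie in $[0,K]$ by unbiasedness. This gives a $1/(2M)$-net for the functions $y=Y/B$ whose size has logarithm $O(kd^2\ln(2kMDK))$.

Apply the cited theorem to the class of all $(1\pm y)/2$ and $1-y^2$. Each has sample variance at most $2\hat{\mathbb E}y^2$. The inequality for $1-y^2$ gives
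$$\hat{\mathbb E}y^2-\mathbb Ey^2\le c\sqrt{u\,\hat{\mathbb E}y^2/M}+cu/M,$$
and hence $\hat{\mathbb E}y^2\le2\mathbb Ey^2+cu/M$. Substitute this into the inequalities for $(1\pm y)/2$. Since $\mathbb Ey=0$ and $\hat{\mathbb E}y=Y(\bar\gamma)/B$, the claim follows. ∎

### A.4 Sufficient Coreset Size

**Proof of Theorem 2** We may assume $M\dim V<n$. The events of Section A.1, Lemma 9 and Lemma 12 hold together with probability at least $1-\delta$.

*Part (a).* We show that both guarantees hold whenever $V\supseteq V_0$ and $M\ge c\Lambda u/\varepsilon^2$.

Let $Y=\operatorname{err}_\gamma(\theta)$. If $\operatorname{cost}(\mathcal X,\theta)=0$, then $Y=0$. Otherwise Lemma 6 allows $B=\Lambda\operatorname{cost}(\mathcal X,\theta)$ in Lemma 12, and
$$\mathbb EY^2\le\mathbb E\operatorname{cost}(\gamma,\theta)^2\le\Lambda\operatorname{cost}(\mathcal X,\theta)^2.$$
This gives the $(k,\varepsilon)$-coreset property, which implies (2) when $\mathcal E\ge W$.

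Suppose $\mathcal E<W$. Let $Y=\operatorname{err}_\gamma(\theta)-\operatorname{err}_\gamma(\theta')$, for which Lemma 6 allows $B=\Lambda W$. The function $g$ of Lemma 7 equals $f_{\theta'}-f_\theta+a$ for a constant $a$, and
$$n|a|\le\sum_x|g(x)|+\operatorname{cost}(\mathcal X,\theta)+\operatorname{cost}(\mathcal X,\theta')\le3W.$$
So every $\gamma\in\Omega$ satisfies $\sum_x\gamma_x(2+|g(x)|)\le2\Lambda W$. By Cauchy–Schwarz, unbiasedness and Lemma 7,
$$\mathbb EY^2\le\mathbb E\Big(\sum_x\gamma_xg(x)\Big)^2\le2\Lambda W\sum_x\frac{g(x)^2}{2+|g(x)|}\le4\Lambda W\mathcal E.$$
Lemma 12 now gives (2).

For $V=V_0$ take $D=k+1$ and $K=1$. The condition on $M$ is met by
$$M=\Big\lceil c\Lambda\varepsilon^{-2}\Big(kd^2\ln\frac{2kd}{\lambda\varepsilon}+\ln\frac1\delta\Big)\Big\rceil,$$
and the size is at most $(k+1)M$.

*Part (b).* Let $\gamma\ge0$ match $V_1$, and fix $\theta$. The total weight of each cell or wide block $Q$ is preserved, so $Q$ contributes at most $|Q|\max_Qf_\theta$ to $|\operatorname{err}_\gamma(\theta)|$. There are three cases.

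- Wide blocks are bounded by Lemma 9.
- On a cell where $f_\theta\ge T$ everywhere, (1) gives $\max_Qf_\theta\le3\min_Qf_\theta$. The contribution is at most $3\operatorname{tail}_Q(\theta)$.
- On any other cell, Lemma 10 and exact matching bound the contribution by $2|Q|2^{-\ell}\le|Q|/n$.

Together with Lemma 8, this yields
$$|\operatorname{err}_\gamma(\theta)|\le1+\Big(5+\frac{160J}{\lambda^2}\Big)\operatorname{tail}(\theta)\le B:=\frac{c\,kd^2L^2}{\lambda^2}\big(1+\mathcal E_{k+1}(\theta)\big).$$
Moreover, $\operatorname{cost}(\gamma,\theta)\le nT+\operatorname{tail}(\theta)+B\le(nT+2)B$.

Apply Lemma 12 with $D=\dim V_1$, $K=nT+2$ and $\mathbb EY^2\le B^2$. Since $MD<n$, we have $u\le ckd^2L$. The choice $M=\lceil ck^3d^6L^5\lambda^{-4}\varepsilon^{-2}\rceil$ therefore gives an $\varepsilon$-ratio coreset with baseline $k+1$. It also meets the condition of part (a).

Finally, there are at most $ckL^2$ blocks, so
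$$D\le k+1+ckL^2(1+4R/\Delta)^d(\ell+1)^d\le kL^2(cdL^2/\lambda)^d.$$
Multiplying by $M$ and absorbing $d^6$ into $c^d$ gives the stated size. ∎

### A.5 Reducing the Exponent

We need a rounding lemma that respects linear constraints. Its potential function and eigenvalue count adapt ideas from discrepancy theory (Bansal and Garg, 2017; Bansal, 2019).

**Lemma 13** *Let $V$ have dimension $D$, and let $\omega:\mathcal X\to(0,\infty)$. Let $H$ be a finite nonempty set of functions $h$ with $\max_x\omega(x)|h(x)|\le1$ and $\sum_x\omega(x)h(x)^2\le1$. If $M\ge u:=\ln(2|H|)$, then some $\gamma\ge0$ matches $V$, has at most $M\sum_x1/\omega(x)+2D+2$ nonzero entries, and satisfies*
$$\Big|\sum_x(\gamma_x-1)h(x)\Big|\le12\sqrt{u/M}\qquad\text{for all }h\in H.$$

**Proof** Put $m_x=\omega(x)/M$. Points with $m_x\le1$ keep weight $1$. Their number is at most the sum of their $1/m_x$, and we exclude them from now on.

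Consider the polytope of vectors $\gamma\in\prod_x[0,m_x]$ that match $V$ and the function $1/m_x$. Let $t=\sqrt{uM}/4$, and define
$$F_a(\gamma)=\sum_xa_x(\gamma_x-1)+4\sum_xa_x^2\gamma_x(m_x-\gamma_x),\qquad\Phi(\gamma)=\sum_{a\in\pm tH}e^{F_a(\gamma)}.$$
Then $1\le\Phi(\mathbf 1)\le e^{5u/4}$. Let $\gamma$ minimize $\Phi(\gamma)-\sigma\|\gamma\|^2$ on the polytope, with $\sigma>0$ small enough that $\Phi(\gamma)\le2\Phi(\mathbf 1)$. Then $t|\sum_x(\gamma_x-1)h(x)|\le\ln\Phi(\gamma)\le3u$, which is the required error bound.

Since $|a_x|m_x\le1/4$, we have $|\partial_xF_a|\le2|a_x|$. With $S=\sum_ae^{F_a}\nabla F_a\nabla F_a^T$, it follows that
$$\nabla^2\Phi=S-8\sum_ae^{F_a}\operatorname{diag}(a_x^2)\preceq S-2\operatorname{diag}S.$$
Restrict these matrices to $I=\{x:0<\gamma_x<m_x\}$. By second-order optimality, $S-2\operatorname{diag}S$ is positive definite on a subspace of dimension at least $|I|-D-1$.

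On the other hand, delete the zero rows and columns of $S$ and rescale it to have unit diagonal. The result is positive semidefinite with trace at most $|I|$, so at most $|I|/2$ of its eigenvalues exceed $2$. Thus $|I|\le2D+2$. The constraint involving $1/m_x$ shows that at most $\sum_x1/m_x$ points have $\gamma_x=m_x$. ∎

**Proof of Theorem 3** In this proof $\lesssim$ and $O(\cdot)$ hide constants depending on $k,d,\lambda$, and $L=\ln n$. We may assume that $n$ is large and $\varepsilon\ge1/n$, since otherwise $\mathcal X$ itself suffices. Fix $O(L^2)$ blocks satisfying Lemma 9, and fix $\theta_0\in\mathfrak C^k$ with $\mathcal E_k(\theta_0)\le1$. For a query $\theta$ put
$$A=1+\mathcal E_{2k}(\theta),\qquad g(x)=\ln\frac{P(x\mid\theta)}{P(x\mid\theta_0)}.$$
Lemmas 7 and 8 give
$$\sum_x\frac{g(x)^2}{2+|g(x)|}\le4A,\qquad\operatorname{tail}(\theta)+\operatorname{tail}(\theta_0)\lesssim LA.\tag{4}$$

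*Step 1: regular blocks.* Call a block $Q$ *regular* for $\theta$ if it is narrow and each of $f_\theta,f_{\theta_0}$ is below $T$ somewhere on $Q$. By (1), both functions and $|g|$ are then $O(L)$ on $Q$.

On a narrow irregular block, either $f_\theta\ge T$ everywhere, or $f_{\theta_0}\ge T$ everywhere and $\max_Qf_\theta\lesssim T$. In both cases (1) gives $|Q|\max_Qf_\theta\lesssim\operatorname{tail}_Q(\theta)+\operatorname{tail}_Q(\theta_0)$. Adding the wide blocks,
$$\sum_{Q\text{ irregular}}|Q|\max_Qf_\theta\lesssim L^2A.\tag{5}$$

Let $b$ be the sample point of a regular block $Q$. For $\|v\|\le R$ and complex $|z|\le2$, the analytic continuation of any admissible Gaussian density has modulus at most $(2\pi\lambda)^{-d/2}e^{2R^2/\lambda}=n^{O(1)}$ at $b+zv$. Also $P(\cdot\mid\theta_0)\ge n^{-O(1)}$ on $Q$. Truncating the Taylor series of $P(\cdot\mid\theta)-P(\cdot\mid\theta_0)$ therefore gives
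$$|e^g-1-\psi|\le1/n\quad\text{on }Q$$
for some $\psi\in\mathcal U_Q$. Here $\mathcal U_Q$ is the space of functions $p/P(\cdot\mid\theta_0)$ on $Q$, with $p$ a polynomial of degree at most a suitable $O(L)$. This space does not depend on $\theta$ and has dimension $O(L^d)$. Since $|g|\lesssim L$, we can fix $\zeta=n^{-O(1)}$ such that $\zeta\sum_Q\psi^2\le1$ for all these $\psi$.

*Step 2: layers.* For each narrow block $Q$, choose an orthonormal basis of $\mathcal U_Q\subseteq\mathbb R^Q$, and let $\varphi(x)$ be the vector of its values at $x$. For $S\subseteq Q$ let $G_S=\zeta I+\sum_{x\in S}\varphi(x)\varphi(x)^T$.

Set $Q_0=Q$. For $1\le j\le\log_2|Q|$, obtain $Q_j$ from $Q_{j-1}$ by repeatedly deleting from the current set $S$ a point with $\varphi(x)^TG_S^{-1}\varphi(x)>2^{-j}$, until none remains. Put $Q_j=\emptyset$ for larger $j$. By Cauchy–Schwarz,
$$2^j\psi(x)^2\le1+\sum_{Q_j}\psi^2\qquad(x\in Q_j).\tag{6}$$

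Let $\omega=2^j$ on $Q_j\setminus Q_{j+1}$, and let $\omega=|Q|$ on wide blocks. Then $\omega\le|Q|$ on every block. We bound $\sum1/\omega$ by the determinant argument of online row sampling (Cohen, Musco and Pachocki, 2016). A deletion at stage $j$ decreases $\ln\det G_S$ by at least $2^{-j}$, and the total decrease is at most $\dim(\mathcal U_Q)\ln(1+1/\zeta)$. The last layer contributes at most $2$ to $\sum_Q1/\omega$. Hence $\sum_{\mathcal X}1/\omega\lesssim L^{d+3}$.

Let $V$ be spanned by all $1_Q$ and $f_{\theta_0}1_Q$, and by the spaces $\mathcal U_Q1_{Q_j}$. Then $\dim V\lesssim L^{d+3}$.

*Step 3: residuals.* Let $j$ be the least integer with $2^j\ge24A$. Define $h_\theta=f_\theta$ on irregular blocks and $h_\theta=\psi1_{Q_j}-g$ on regular blocks. Then $f_\theta-h_\theta\in V$. We claim that
$$\max_x\omega|h_\theta|\lesssim L^2A,\qquad\sum_x\omega h_\theta^2\lesssim L^4A^2.\tag{7}$$
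For irregular blocks this follows from (5). On the sets $Q\setminus Q_j$ of regular blocks we have $\omega\le48A$ and $|g|\lesssim L$, while (4) gives $\sum g^2\lesssim LA$.

It remains to treat $Q_j$. By (4), at most $12A$ points have $|g|>1$, and the other points contribute $O(A)$ to $\sum_{Q_j}\psi^2$. Inequality (6) therefore gives
$$\sum_{Q_j}\psi^2\le\frac12\Big(1+\sum_{Q_j}\psi^2\Big)+O(A).$$
Thus $\sum_{Q_j}\psi^2\lesssim A$. Applying (6) at the layer of each point gives $\omega\psi^2\lesssim A$ on $Q_j$. On that set we also have
$$|h_\theta|\le1/n+e^g-1-g\lesssim1/n+L(e^g-1)^2\lesssim L(\psi^2+1/n).$$
So both $\max_{Q_j}\omega|h_\theta|$ and $\sum_{Q_j}|h_\theta|$ are $O(LA)$. Summing their product over the $O(L^2)$ blocks proves (7).

*Step 4: rounding.* By Lemma 7 of Lucic et al. (2018), there is a positive function $s$ with $f_\theta(x)\le s(x)\operatorname{cost}(\mathcal X,\theta)$ for all $x$ and $\theta$, and with $\sum_xs(x)\le(4k+6)/\lambda^2$. Replace $\omega$ by $\min\{\omega,1/s\}$. This preserves (7) and the bound on $\sum1/\omega$. The functions $f_\theta/\operatorname{cost}(\mathcal X,\theta)$ now meet the hypotheses of Lemma 13. Models of cost zero have no error and can be ignored.

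By (4), $\max_{\mathcal X}f_\theta\le C_0LA$ for a constant $C_0$. Apply Lemma 11 on $\mathcal X$ with $s_l=1$ and $\tau=n^{-3}$, once to the pairs $(\theta,C_0LA)$ and once to the pairs $(\theta,\operatorname{cost}(\mathcal X,\theta))$. Choose one representative per class. Let $H$ consist of $h_\theta/(C_1L^2A)$ for representatives of the first kind, with $C_1$ supplied by (7), and $f_\theta/\operatorname{cost}(\mathcal X,\theta)$ for those of the second. Then $\ln|H|\lesssim L$.

Lemma 13, with $M$ a large multiple of $L^5/\varepsilon^2$, gives a weighted subset of size $O(L^{d+8}/\varepsilon^2)$. It meets the respective guarantee with accuracy $\varepsilon/2$ at every representative. Passing to another member of a class changes $\operatorname{err}/A$ or $\operatorname{err}/\operatorname{cost}$ by $O(Ln\tau)\le\varepsilon/2$. ∎

## Appendix B. Sampled Data and Lower Bounds

**Lemma 14** *If $\mathcal X$ consists of $n$ independent draws from $\theta^\circ\in\mathfrak C^k$, then with probability at least $1-\delta$,*
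$$\mathcal E_{2k}(\theta^\circ)\le ckd^2t,\qquad t=2d\ln(2/\lambda)+2\ln(2nk/\delta).$$

**Proof** Let $p=P(\cdot\mid\theta^\circ)$, $z=(2\pi\lambda)^{-d/2}$ and $S=\{p\ge ze^{-t}\}$. Since $p(x)\le ze^{-\lambda\,\mathrm d(x,\mu)^2/2}$,
$$\Pr(x\notin S)\le e^{-t/2}\int\sqrt{zp}\le e^{-t/2}k(2/\lambda)^d=\frac\delta{2n}.$$
Also, $S$ lies in $k$ balls of radius $\sqrt{2t/\lambda}$.

Given $\theta\in\mathfrak C^{2k}$, delete the components whose means are farther than $\sqrt{6t/\lambda}$ from $S$. This lowers the density on $S$ by at most $ze^{-3t}$. On the admissible set, a Gaussian density is $zd/\lambda$-Lipschitz in its mean and in its covariance (in Frobenius norm). Round the remaining means and covariances to admissible nets of mesh $\lambda e^{-2t}/(ckd)$, and round the weights down at the same mesh.

We obtain a fixed family of $\mathsf N\le e^{ckd^2t}$ sub-probability densities. For every $\theta$, some member $\hat p$ satisfies
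$$P(\cdot\mid\theta)\le\hat p+ze^{-2t}\le\hat p+p/n\quad\text{on }S.$$
Each product $\prod_{x\in\mathcal X}(\hat p(x)/p(x)+1/n)$ has expectation at most $e$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\mathcal X\subseteq S$ and all these products are at most $2e\mathsf N/\delta$. Take logarithms. ∎

**Proof of Corollary 4** By Lemma 14, with probability at least $1-\delta/2$ we have $\mathrm{OPT}_k-\mathrm{OPT}_{2k}\le\Gamma$ for a known $\Gamma=O(\log n)$. Then $1+\mathcal E_{k+1}\le1+\mathcal E_{2k}\le(1+\Gamma)(1+\mathcal E_k)$. Apply Theorem 3, or Theorem 2(b) with failure probability $\delta/2$, at accuracy $\varepsilon/(1+\Gamma)$. The last claim is the bound of Section 4 with baseline $k$. ∎

**Proof of Theorem 5(a)** Let $S_j=-\sqrt{j(n-j)}$ and $x_j=S_j-S_{j-1}$ for $1\le j\le n$. These points are strictly increasing and sum to zero. Splitting them after position $j$, and using the two centroids, costs
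$$\sum_ix_i^2-S_j^2\Big(\frac1j+\frac1{n-j}\Big)=\sum_ix_i^2-n.$$
An optimal $2$-means clustering on the line is such a split. Thus all $n-1$ centroid pairs $\big(-\sqrt{(n-j)/j},\sqrt{j/(n-j)}\big)$ attain the optimal cost $\phi^*$. These pairs are mutually disjoint.

Suppose that for arbitrarily large $s$ the set $\{sx_j\}$ has a $1$-ratio coreset with baseline $2$ that omits a point. Along a subsequence, the weights converge to a vector $\gamma$ with total weight $n$ and $m\le n-1$ nonzero entries.

For a pair of centers $b$, let $\phi(b)$ and $\phi_\gamma(b)$ be the unweighted and weighted $2$-means costs of the $x_j$. The equal-weight mixture with means $sb$ and variance $1/\lambda$ has negative log-density $\lambda s^2\mathrm d(x,b)^2/2+O(1)$ at $sx$. Together with (1), this gives $\mathrm{OPT}_2=\lambda s^2\phi^*/2+O(1)$ as $s\to\infty$. Dividing the coreset inequality by $s^2$ and taking the limit yields
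$$|\phi_\gamma(b)-\phi(b)|\le\phi(b)-\phi^*\qquad\text{for all }b.$$
Hence all $n-1$ pairs are optimal for $\gamma$ as well.

If $m\ge2$, each optimal pair consists of the centroids of one of the $m-1<n-1$ splits of the support. If $m=1$, each optimal pair contains the single support point. Both cases are contradictions. ∎

**Proof of Theorem 5(b)** Let $s=\lfloor\ln n/(50d)\rfloor$ and $G=s^{-1/2}\{0,\dots,s-1\}^d$, so that $|G|=s^d\le n^{0.02}$. Let $\theta^\circ=\mathcal N(0,I)$. For $y\in G+G$ define
$$\rho_y(x)=\frac{\mathcal N(x;y,I/2)}{\mathcal N(x;0,I)}=2^{d/2}e^{-\|x\|^2/2+2\langle x,y\rangle-\|y\|^2}\le2^{d/2}e^{\|y\|^2}\le n^{0.1}.$$
Under $\theta^\circ$, each $\rho_y$ has mean $1$ and variance at most $n^{0.1}$. By Chebyshev's inequality, a union bound and Lemma 14, with probability at least $1/2$,
$$\Big|\sum_x\rho_y(x)-n\Big|\le n^{0.7}\quad\text{for all }y\in G+G,\qquad\mathcal E_4(\theta^\circ)\le n^{0.2}.$$

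Let $\theta_y$ give weight $n^{-1/2}$ to $\mathcal N(y,I/2)$ and the remaining weight to $\theta^\circ$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$, every weighted subset $\mathcal C$ satisfies
$$\Big|\mathcal L(\mathcal C\mid\theta_y)-\mathcal L(\mathcal C\mid\theta^\circ)+n^{-1/2}\Big(\sum_x\gamma_x\rho_y(x)-n\Big)\Big|\le n^{0.2}.\tag{8}$$
Taking $\mathcal C=\mathcal X$ gives $|\mathcal L(\mathcal X\mid\theta_y)-\mathcal L(\mathcal X\mid\theta^\circ)|\le2n^{0.2}$, and hence $\mathcal E_4(\theta_y)\le3n^{0.2}$. A $1$-ratio coreset thus has $|\operatorname{err}_\gamma(\theta_y)|+|\operatorname{err}_\gamma(\theta^\circ)|\le6n^{0.2}$. By (8),
$$\Big|\frac1n\sum_x\gamma_x\rho_y(x)-1\Big|\le9n^{-0.3}.$$

Define matrices indexed by $G$ through
$$K_{ab}=e^{-\|a-b\|^2},\qquad\tilde K_{ab}=\frac{K_{ab}}n\sum_x\gamma_x\rho_{a+b}(x).$$
Then $\|K-\tilde K\|\le9n^{-0.28}$ in operator norm. The matrix $K$ is the $d$-th tensor power of the Toeplitz matrix $(e^{-(i-j)^2/s})$. By Poisson summation, the symbol of the latter is
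$$\sqrt{\pi s}\sum_{l\in\mathbb Z}e^{-s(\xi+2\pi l)^2/4}\ge e^{-\pi^2s/4}\qquad(|\xi|\le\pi).$$
The least eigenvalue of $K$ is therefore at least $e^{-\pi^2ds/4}\ge n^{-0.05}$, so $\tilde K$ is invertible for large $n$.

Finally,
$$K_{ab}\,\rho_{a+b}(x)=2^{d/2}e^{-\|x\|^2/2}\,v_a(x)v_b(x),\qquad v_a(x)=e^{2\langle x,a\rangle-2\|a\|^2}.$$
Each coreset point thus contributes a matrix of rank one to $\tilde K$, and the coreset has at least $s^d$ points. ∎
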